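\documentclass[aps,prx,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\tih}{\tilde{\boldsymbol h}}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{ABACUS by Telescoping: A Short Proof of Constant-Time Local Updates
for Neural Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural quantum states are expensive to optimize because one spin flip can alter
every activation of the network. For networks that alternate linear token mixers
with local nonlinearities, the ABACUS recurrence of Winter and Nunnenkamp updates
the output in a time independent of the system size $N$. Their proof expands the
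network into exponentially many matrix words and follows classes of words through
a strong induction. We replace that argument by one telescoping sum. The flipped
network equals the frozen network driven by sources next to the flip, and the
recurrence and its readout both follow by applying a linear map to this identity.
For arbitrary mixers, depth $L$, slice width $W$ and $d$ channels, we obtain
exactness, runtime $\cO(L^2W^2d^2)$ and memory $\cO(NL^2Wd^2)$. The proof also
corrects the boundary terms of the published formulas, which fail as printed on a
ring of four spins.
\end{abstract}

\maketitle

\section{Introduction}

Neural quantum states (NQS) represent a many-body wavefunction by a neural network
and are trained by variational Monte Carlo~\cite{carleo,lange}. Much of the work in
such a simulation goes into amplitudes of configurations that differ from a known
one in a few spins. Restricted Boltzmann machines save part of this work by storing
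their hidden fields~\cite{carleo}, and short-ranged convolutional networks by
recomputing only the affected receptive field~\cite{gu}. In a deep network with
global layers, however, a single flip reaches every site.

Winter and Nunnenkamp~\cite{wn} found that constant-time updates remain possible if
the global layers are linear and the nonlinearities are local. Their main theorem
states that a recurrence, ABACUS, obtains the exact new output from cached
\emph{link tensors}. To prove it, they multiply out the layers into $2^L$ matrix
words, classify the words by their last perturbed layer, show by strong induction
that each step of the recurrence sums one class, and reassemble the classes at the
output. We know of no other written proof.

There are general tools for such problems. Propagation through a network can be
written as a block triangular system~\cite{naumov,edelman}. More broadly, van den
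Brand~\cite{brand} embeds any matrix formula in the inverse of one larger matrix,
which can then be updated by the Woodbury identity~\cite{hager}. To recover ABACUS
along this route, one must build the embedding, identify blocks of its inverse with
the link tensors, and show that the small Woodbury system is triangular.

Here we give a proof that needs neither an expansion nor an inverse. We write down
in closed form the vectors that ABACUS computes, and observe that they are the terms
of a telescoping sum. The ingredients are classical. Treating a potential times the
\emph{full} wave as a source is the idea of the Lippmann--Schwinger
equation~\cite{ls}. Closing that equation on the support of the defect is the method
of Koster and Slater~\cite{ks}. The sum itself is the discrete
variation-of-constants formula~\cite{elaydi}, which we derive in one line. The
algorithm, its link tensors and its scattering interpretation are due to
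Ref.~\cite{wn}. Our contribution is the short proof and a necessary correction to
the statement. No result from the literature is assumed.

\section{Network architecture: Linear mixers and local nonlinearities}

We work with the full class of networks covered by Theorem~1 of Ref.~\cite{wn}.
Consider an open or periodic chain of $N$ spins, $\bs\in\{\pm1\}^N$. An activation
is a vector in $\mathbb R^{Nd}$, with $d$ channels at each site.

\medskip
\noindent\textbf{Definition (network).}
\emph{The activations and the output of a network of depth $L\ge1$ are}
\begin{align}
\bh^{(0)}&=E\bs,\qquad
\bh^{(l)}=D^{(l)}(\bs)\,M^{(l)}\bh^{(l-1)},\label{eq:net}\\
\bO(\bs)&=A\,P_MM^f\sum_{l=0}^{L}\bh^{(l)}.\label{eq:out}
\end{align}

\emph{(1) The \textbf{token mixers} $M^{(1)},\dots,M^{(L)}$ and $M^f$ are arbitrary
linear maps on $\mathbb R^{Nd}$ that do not depend on $\bs$.}

\emph{(2) The \textbf{local nonlinearity} $D^{(l)}(\bs)$ is block diagonal, with one
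$d\times d$ block per site. The block at site $i$ is an arbitrary function of the
spins within distance $w$ of $i$.}

\emph{(3) The \textbf{embedding} $E$ multiplies each spin by a fixed vector in
$\mathbb R^d$, the \textbf{pooling} $P_M$ averages over sites, and $A$ is a fixed
real or complex matrix with $d$ columns.}
\medskip

The amplitude is $\Psi(\bs)=f(\bO(\bs))$ for a fixed function $f$, so it suffices to
update $\bO$. DysonNet~\cite{wn} is the case in which the mixers are convolutions.

\section{ABACUS: Local updates as sources in a frozen network}

Fix a reference configuration $\bs_0$, and mark its activations, nonlinearities and
output by a subscript $0$. An update $\bs=\bs_0+\Delta\bs$ is \emph{local} if some
slice $S$ of at most $W$ consecutive sites contains every site within distance $w$
of a flipped spin. One may take $W=2w+1$ for a single flip and $W=2w+n$ for a cluster
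of $n$ adjacent spins.

Both $E\Delta\bs$ and $\Delta D^{(l)}=D^{(l)}(\bs)-D_0^{(l)}$ vanish outside $S$. Let
$P$ restrict an activation to $S$, so that $P^\top$ extends by zero. Let
$\Delta D_S^{(l)}$ consist of the blocks of $\Delta D^{(l)}$ on $S$, so that
$P\Delta D^{(l)}=\Delta D_S^{(l)}P$.

The frozen network carries a vector from layer $m$ to layer $l\ge m$ by
\begin{equation}
U^{(l,m)}=D_0^{(l)}M^{(l)}\cdots D_0^{(m+1)}M^{(m+1)},
\label{eq:U}
\end{equation}
with $U^{(m,m)}=I$. The link tensors are
\begin{align}
T^{(m)}&=P_MM^f\sum_{l=m}^{L}U^{(l,m)}P^\top,\label{eq:T}\\
L^{(l,m)}&=PM^{(l)}U^{(l-1,m)}P^\top,\label{eq:L}
\end{align}
for $0\le m\le L$ and $0\le m<l\le L$, respectively. The background field incident on
the slice at layer $l$ is $\tih_0^{(l)}=PM^{(l)}\bh_0^{(l-1)}$. The \emph{cache} holds
the links and incident fields for all slices, together with the $D_0^{(l)}$ and
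$\bO_0$.

ABACUS starts from $\tih^{(0)}=PE\Delta\bs$ and computes, for $l=1,\dots,L$,
\begin{equation}
\tih^{(l)}=\Delta D_S^{(l)}\Big(\tih_0^{(l)}
+\sum_{m=0}^{l-1}L^{(l,m)}\tih^{(m)}\Big).
\label{eq:step}
\end{equation}
It then returns
\begin{equation}
\bO=\bO_0+A\sum_{m=0}^{L}T^{(m)}\tih^{(m)}.
\label{eq:read}
\end{equation}

The reason this works is that changing a layer has the same effect as leaving it
frozen and adding the source $\Delta D^{(l)}M^{(l)}\bh^{(l-1)}$ to its output. The new
activation $\bh^{(l-1)}$ may differ from the old one everywhere, but the factor
$\Delta D^{(l)}$ confines the source to $S$. The vectors $\tih^{(l)}$ are these
sources, and the links are the responses of the frozen network to them.

We measure time in scalar operations and memory in stored scalars. As in
Ref.~\cite{wn}, the matrix $A$ has $\cO(d)$ rows, and the blocks of
$\Delta D_S^{(l)}$ are inputs to the recurrence. Obtaining them takes at most $LW$
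evaluations of local functions, whatever the value of $N$.
Appendix~\ref{app:proof} contains the complete proof of the following result.

\begin{theorem}[Exactness and cost of ABACUS]
\label{thm:main}
For every network of the form \eqref{eq:net}--\eqref{eq:out}, every reference $\bs_0$
and every local update $\bs$, Eqs.~\eqref{eq:step}--\eqref{eq:read} return exactly
$\bO(\bs)$. With the cache available, they take $\cO(L^2W^2d^2)$ operations,
independently of $N$. The memory needed for all slices together is
$\cO(NL^2Wd^2)$.
\end{theorem}

This is Theorem~1 of Ref.~\cite{wn}, with the same networks, updates and bounds. The
restricted mixer $\tilde M^{(l)}$ of that paper is our $L^{(l,l-1)}$, and we read its
$\tih_0^{(l)}$ as the incident field, as the base case of its proof does. Its printed
Eqs.~(10)--(11) need three corrections, which are included above:

(i) The readout must contain the background output $\bO_0$.

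(ii) Both sums must start at $m=0$, because the flip also changes the input $E\bs$.
Algorithm~1 of Ref.~\cite{wn} accounts for this in the first layer only.

(iii) The separate readout term $P_M\tih^{(L)}$ must be dropped, because $T^{(L)}$
already carries the last source to the output.

The links with $m=0$ are given by the same formulas as the others.
Appendix~\ref{app:example} shows that the uncorrected statement is false and that
these links cannot be dispensed with.

The proof of exactness makes no use of the geometry of the chain, so the theorem also
holds on a square lattice. There a single flip affects a patch of $W=(2w+1)^2$ sites,
and the only change is that the factor $2W-1$ in the memory count becomes
$(4w+1)^2<4W$.

\section{Conclusion}

The exactness of ABACUS rests on one identity: each new activation is the old one plus
the frozen response to sources on the slice. If the source at layer $l$ is multiplied
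out, it becomes the sum of all words in the first $l$ layers whose last perturbation
is at $l$. These are the classes tracked in Ref.~\cite{wn}. Defining the source through
the true activation sums each class from the outset, so there is nothing to enumerate.
It also accounts for the words with no perturbation, which belong to no class and are
missing from the printed readout.

Like the original theorem, ours takes the cache as given. The cost of constructing it
and its reuse during sampling are separate questions, treated in Ref.~\cite{wn}.

\appendix

\section{Telescoping proof of ABACUS}
\label{app:proof}

\emph{Exactness.}
In terms of the true activations \eqref{eq:net}, define the sources
\begin{equation}
\bq^{(0)}=E\Delta\bs,\qquad
\bq^{(m)}=\Delta D^{(m)}M^{(m)}\bh^{(m-1)}.
\label{eq:q}
\end{equation}
They vanish outside $S$, so $\bq^{(m)}=P^\top P\bq^{(m)}$. Put
$\Delta\bh^{(m)}=\bh^{(m)}-\bh_0^{(m)}$. Subtracting Eq.~\eqref{eq:net} for $\bs_0$
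from Eq.~\eqref{eq:net} for $\bs$ gives $\bq^{(0)}=\Delta\bh^{(0)}$ and
$\bq^{(m)}=\Delta\bh^{(m)}-D_0^{(m)}M^{(m)}\Delta\bh^{(m-1)}$. Hence, for
$1\le m\le l$,
\begin{equation*}
U^{(l,m)}\bq^{(m)}
=U^{(l,m)}\Delta\bh^{(m)}-U^{(l,m-1)}\Delta\bh^{(m-1)}.
\end{equation*}
The sum $\sum_{m=0}^{l}U^{(l,m)}\bq^{(m)}$ therefore telescopes to $\Delta\bh^{(l)}$,
that is,
\begin{equation}
\boxed{\;\bh^{(l)}=\bh_0^{(l)}+\sum_{m=0}^{l}U^{(l,m)}P^\top P\bq^{(m)}\;}
\label{eq:key}
\end{equation}
for $0\le l\le L$.

Take Eq.~\eqref{eq:key} at layer $l-1$ and apply
$P\Delta D^{(l)}M^{(l)}=\Delta D_S^{(l)}PM^{(l)}$. By Eqs.~\eqref{eq:q} and
\eqref{eq:L}, the result is
\begin{equation*}
P\bq^{(l)}=\Delta D_S^{(l)}\Big(\tih_0^{(l)}
+\sum_{m=0}^{l-1}L^{(l,m)}P\bq^{(m)}\Big).
\end{equation*}
This is the recurrence \eqref{eq:step} that defines $\tih^{(l)}$, with the same initial
value, so $\tih^{(l)}=P\bq^{(l)}$.

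Now sum Eq.~\eqref{eq:key} over $l$ and apply $AP_MM^f$. By Eqs.~\eqref{eq:out} and
\eqref{eq:T}, the result is
\begin{equation*}
\bO(\bs)=\bO_0+A\sum_{m=0}^{L}T^{(m)}P\bq^{(m)},
\end{equation*}
which is the readout \eqref{eq:read}.

\smallskip
\emph{Runtime.}
Each of the $L(L+1)/2$ links $L^{(l,m)}$ has size at most $Wd\times Wd$ and multiplies
one vector. The other $\cO(L)$ products, with $E$, $\Delta D_S^{(l)}$, $T^{(m)}$ and
$A$, cost $\cO(Wd^2)$ each. The total is $\cO(L^2W^2d^2)$.

\smallskip
\emph{Memory.}
For every slice, $L^{(l,m)}$ is a submatrix of the same matrix $M^{(l)}U^{(l-1,m)}$,
and it involves only pairs of sites at distance less than $W$. Store this band once,
indexed by site and offset (the layout used for two-layer links in Appendix~G of
Ref.~\cite{wn}). It has at most $(2W-1)N$ blocks of size $d\times d$, each directly
addressable. All pairs $(l,m)$ together take $\cO(NL^2Wd^2)$ scalars. Likewise,
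$T^{(m)}$ consists of columns of one $d\times Nd$ matrix, and $\tih_0^{(l)}$ of entries
of one vector in $\mathbb R^{Nd}$. These arrays, the $D_0^{(l)}$, $\bO_0$ and the
working vectors add only $\cO(NLd^2)$.
\hfill$\blacksquare$

\section{The input links are necessary}
\label{app:example}

The readout printed as Eq.~(11) of Ref.~\cite{wn} is
\begin{equation}
A\Big(P_M\tih^{(L)}+\sum_{l=1}^{L}T^{(l)}\tih^{(l)}\Big),
\label{eq:printed}
\end{equation}
where every $\tih^{(l)}$ has $\Delta D^{(l)}$ as its leftmost factor.

Take a ring with $N=4$, $L=d=1$ and $w=0$. Let $E$, $A$, $M^f$ and $D^{(1)}$ be
identities, and let $(M^{(1)}\bh)_i=t\,(h_{i-1}+h_{i+1})$ with $t>0$. This is a
DysonNet with output
\begin{equation}
\bO(\bs)=\frac{1+2t}{4}\sum_{i=1}^{4}\sigma_i .
\end{equation}
Start from $\bs_0=(1,1,-1,-1)$ and flip the first spin. The output changes from $0$ to
$-(1+2t)/2$. Since $\Delta D^{(1)}=0$, expression~\eqref{eq:printed} vanishes however
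$\tih_0^{(1)}$ is read. It is thus neither the new output nor the change in the output.

No other formula in the same data can be exact. The only link with $m\ge1$ is
$T^{(1)}=1/4$, the restricted mixer $PM^{(1)}P^\top$ is zero, and $M^{(1)}\bs_0=0$.
These quantities, all background activations and $\bO_0$ are independent of $t$, while
the new output is not. The missing information is in $T^{(0)}=(1+2t)/4$. With
$\tih^{(0)}=-2$, Eq.~\eqref{eq:read} returns the correct value.

This example concerns the printed formulas only. We have not examined the code or the
numerical results of Ref.~\cite{wn}. Indeed, the two-layer link built in its
Appendix~G is, for $l=2$, the input link $L^{(2,0)}$ of Eq.~\eqref{eq:L}.

\end{document}
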